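# Integer-empty polytopes in the 0/1-cube with near-maximal Gomory–Chvátal rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokutta and Schulz proved that a rational polytope $P\subseteq[0,1]^n$ without integer points has Gomory–Chvátal rank $n$ exactly when it meets every edge of the cube. We extend this criterion to ranks below $n$. The faces of the cube that such a polytope meets determine an integer $k\ge0$, its deficiency, which vanishes exactly when all edges are met. We prove that
$$k\le n-\operatorname{rk}(P)\le g(k),$$
where $g$ does not depend on $n$, $g(0)=0$, $g(1)=2$, and $g(k)=k^{1+o(1)}$. The lower bound is attained, and $g(k)$ cannot be replaced by less than $2k$.

*Keywords:* Integer programming; Cutting planes; Gomory–Chvátal rank; Horton–Strahler number

## 1. Introduction

Repeated rounding of valid inequalities, in the sense of Gomory [12] and Chvátal [5], turns a rational polytope $P$ into its integer hull $P_I$. The number of rounds required is the rank $\operatorname{rk}(P)$. For polytopes in $[0,1]^n$, Eisenbrand and Schulz [10] bounded the rank by $O(n^2\log n)$, Rothvoß and Sanità [16] constructed examples of quadratic rank, and Del Pia [9] recently proved a matching quadratic upper bound. Conditions that guarantee small rank were given by Cornuéjols and Lee [8] and by Benchetrit et al. [1].

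If $P\subseteq[0,1]^n$ and $P_I=\emptyset$, then $\operatorname{rk}(P)\le n$ [3]. Pokutta and Schulz [14, Theorem 3.12] characterized equality. In particular, it holds if and only if $P$ meets every edge of the cube. Maximal rank therefore depends only on which faces are met, and not on where they are met. We know of no corresponding result for smaller ranks, even for rank $n-O(1)$.

We give one in terms of branching. Consider the binary trees that split the cube, one variable at a time, into faces disjoint from $P$. The *Horton–Strahler number* of a tree is computed by assigning $0$ to each leaf, and $\max\{s+1,s'\}$ to a node whose children have values $s\le s'$. We write its minimum over these trees as $n-k$ and call $k$ the *deficiency* of $P$. Our main result, Theorem 3.8, states that every rational integer-empty polytope $P\subseteq[0,1]^n$ satisfies
$$k\le n-\operatorname{rk}(P)\le g(k),$$
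where
$$g(0)=0,\qquad g(1)=2,\qquad g(k)=k\exp\bigl(O(\sqrt{\log k\,\log\log k})\bigr).$$
The case $k=0$ is the edge criterion of [14]. In general, the rank is $n-O(1)$ if and only if the deficiency is $O(1)$.

The faces cannot determine the rank exactly once $k\ge1$. For all $n\ge2k+1$, we construct two polytopes of deficiency $k$ that meet the same faces and have ranks $n-k$ and $n-2k$. Thus $g$ is optimal for $k\le1$, and optimal up to a factor $k^{o(1)}$ in general. We do not know whether that factor can be replaced by a constant. For the direct generalization of the edge condition we obtain an exact answer: if $n\ge2d-1$, the least rank of an integer-empty polytope that meets all $d$-dimensional faces is $n-2d+2$.

The branching parameter comes from proof complexity. For propositional formulas, its counterpart is Kullmann's hardness (see [2]), which is the value of the Prover–Delayer game of Pudlák and Impagliazzo [15] and characterizes tree-like resolution space [11]. The bound $\operatorname{rk}(P)\le n-k$ is an easy iteration of the argument behind the sandwich theorem [14, Theorem 3.7]. Our contribution is the converse. Its proof starts from the rounding argument for half-integral points of Chvátal, Cook and Hartmann [6], which also underlies the protection lemmas of [4]. The new ingredient is a rule for choosing the coordinate to round.

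Section 2 collects notation and basic lemmas. Section 3.1 derives elementary properties of the deficiency. Section 3.2 treats polytopes that meet all faces of a given dimension and contains the examples, and Section 3.3 settles deficiency at most one. The rounding rule is developed in Section 3.4, and the main theorem is proved in Section 3.5.

## 2. Preliminaries

Throughout, $n\ge1$ and $P\subseteq[0,1]^n$ is a rational polytope with $P_I=\emptyset$. Its *closure* $P'$ consists of the points that satisfy $ax\le\beta$ whenever $a\in\mathbb Z^n$, $\beta\in\mathbb Z$, and $ax<\beta+1$ is valid for $P$. It is again a rational polytope. We put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$, so that $\operatorname{rk}(P)$ is the least $t$ with $P^{(t)}=\emptyset$. The *level* of a point $x$ is
$$\ell(x):=\min\{t\ge0: x\notin P^{(t)}\}.$$
Thus $\operatorname{rk}(P)=\max_x\ell(x)$, and each set $\{x:\ell(x)\ge t\}$ is convex.

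A *face* always means a nonempty face of $[0,1]^n$. The *center* $c(F)$ of a face $F$ is the point of $F$ whose free coordinates all equal $\frac12$. If $G$ is a facet of $F$, then $\bar G$ denotes the opposite facet of $F$. We write $e$ for the all-one vector and $e_i$ for the unit vectors.

**Lemma 2.1** ([7, Lemma 6.33]). *For every face $F$, we have $(P\cap F)'=P'\cap F$.*

The next lemma is the step used in the proof of [14, Theorem 3.7].

**Lemma 2.2.** *Let $G$ be a facet of a face $F$, and let $r\ge1$. If $P^{(r-1)}$ misses $G$ and $P^{(r)}$ misses $\bar G$, then $P^{(r)}$ misses $F$.*

**Proof.** Let $I_0$ and $I_1$ be the sets of coordinates that $G$ fixes to $0$ and to $1$, and put $f(x)=\sum_{i\in I_0}x_i+\sum_{i\in I_1}(1-x_i)$. Then $f>0$ on $P^{(r-1)}$, so $f\ge1$ on $P^{(r)}$. Every point of $F$ with $f\ge1$ lies in $\bar G$. □

We need the rounding argument of [6, Lemma 7.2] in a form that records the freedom in the choice of the coordinate.

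**Lemma 2.3.** *Let $F$ be a face of positive dimension with center $c$. There is a nonzero vector $b$, supported on the free coordinates of $F$, such that*

(a) *$\ell(x)\le\ell(c)$ for all $x\in F$ with $b(x-c)>0$;*

(b) *$\ell\bigl(c+\frac12\operatorname{sgn}(b_i)e_i\bigr)\le\max\{\ell(c)-1,0\}$ for every $i$ with $b_i\ne0$.*

**Proof.** If $\ell(c)=0$, then $c\notin P$. By separation within the affine hull of $F$, there is a nonzero $b$, supported on the free coordinates, with $b(x-c)\le0$ on $P\cap F$. Both assertions follow.

Now let $t=\ell(c)\ge1$. There are $a\in\mathbb Z^n$ and $\beta\in\mathbb Z$ such that $ax<\beta+1$ on $P^{(t-1)}$ and $ac>\beta$. Since $c\in P^{(t-1)}$ is half-integral, $ac=\beta+\frac12$. Obtain $b$ from $a$ by replacing the entries in the fixed coordinates of $F$ by zero. Then $b\ne0$, because $ac\notin\mathbb Z$.

A point $x$ as in (a) has $ax>\beta$, so it is not in $P^{(t)}$. The point $x$ in (b) has $ax=\beta+\frac12+\frac12|a_i|\ge\beta+1$, so it is not in $P^{(t-1)}$. □

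Part (b) contains the familiar form of the argument.

**Corollary 2.4** ([6]). *Let $F$ be a face of positive dimension. If the centers of all its facets have level at least $t\ge1$, then $\ell(c(F))\ge t+1$.*

## 3. Polytopes $P\subseteq[0,1]^n$ with $P_I=\emptyset$ and near-maximal rank

We define the *deficiency* of a face $F$ recursively by
$$
\delta(F):=\begin{cases}\dim F&\text{if }P\cap F=\emptyset,\\[2pt] \max_G\,\min\{\delta(G),\ \delta(\bar G)+1\}&\text{otherwise,}\end{cases}\tag{1}
$$
where $G$ ranges over the facets of $F$. The recursion terminates because $P$ contains no vertex of the cube. The deficiency of $P$ is $\operatorname{def}(P):=\delta([0,1]^n)$.

This agrees with the description in the introduction. Indeed, $\sigma(F):=\dim F-\delta(F)$ is zero on the faces missed by $P$. On all other faces it satisfies $\sigma(F)=\min_G\max\{\sigma(G)+1,\sigma(\bar G)\}$, which is the recursion for the least Horton–Strahler number. The proofs use only (1).

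### 3.1. Properties of the deficiency

**Lemma 3.1.** *Let $F$ be a face.*

(a) *We have $0\le\delta(F)\le\dim F$, and $P$ meets $F$ if and only if $\delta(F)<\dim F$.*

(b) *If $P$ meets $F$ and $G$ is a facet of $F$ with $\delta(G)>\delta(F)$, then $\delta(\bar G)\le\delta(F)-1$.*

(c) *If $1\le d\le\dim F$ and $P$ meets all $d$-dimensional faces of $F$, then $\delta(F)\le d-1$.*

(d) *If $\dim F\ge1$, then $\delta(F)=0$ if and only if $P$ meets all edges of $F$.*

**Proof.** If $P$ meets $F$, then $\delta(F)\le\max_G\delta(G)$. This gives (a) and (c) by induction on the dimension. Part (b) follows from $\min\{\delta(G),\delta(\bar G)+1\}\le\delta(F)$.

One direction of (d) is a case of (c). For the other, let $\delta(F)=0<\dim F$. Then $P$ meets $F$ by (a), and all facets of $F$ have deficiency zero by (b). Repeating this argument down to the edges proves the claim. □

**Theorem 3.2.** $\operatorname{rk}(P)\le n-\operatorname{def}(P)$.

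**Proof.** We show by induction on $\dim F$ that $P^{(r)}$ misses $F$ for $r=\dim F-\delta(F)$. This is clear if $P$ misses $F$. Otherwise $r\ge1$, and a facet $G$ attaining the maximum in (1) satisfies $\delta(G)\ge\delta(F)$ and $\delta(\bar G)\ge\delta(F)-1$. By induction, $P^{(r-1)}$ misses $G$ and $P^{(r)}$ misses $\bar G$. Now apply Lemma 2.2. □

### 3.2. Polytopes that meet all faces of a given dimension

**Theorem 3.3.** *Let $d\ge1$, and let $F$ be a face of dimension $m\ge2d$. If $P$ meets all $d$-dimensional faces of $F$, then $\ell(c(F))\ge m-2d+2$.*

**Proof.** By Corollary 2.4 and induction, it suffices to treat $m=2d$, where we must show that $c(F)\in P'$. Let $ax<\beta+1$ be valid for $P$, with $a$ and $\beta$ integral. After permuting coordinates and applying flips $x_i\mapsto1-x_i$, we may assume that the free coordinates of $F$ are $1,\dots,2d$ and that $a_1\ge\dots\ge a_{2d}\ge0$.

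Let $w$ be the vertex of $F$ with ones in positions $1,\dots,d$ and zeros in positions $d+1,\dots,2d$. By assumption, there is an $x\in P\cap F$ with $x_1=\dots=x_d=1$. Then
$$a\,c(F)\le aw\le ax<\beta+1.$$
As $aw$ is an integer, $a\,c(F)\le\beta$. □

The following examples are built on the equation used by Jeroslow [13].

**Theorem 3.4.** *Let $k\ge0$ and $n\ge2k+1$. There are rational integer-empty polytopes $P,Q\subseteq[0,1]^n$ of deficiency $k$ that meet exactly the same faces, including all faces of dimension $k+1$, and satisfy*
$$\operatorname{rk}(P)=n-2k,\qquad \operatorname{rk}(Q)=n-k.$$

**Proof.** Put $m=2k+1$ and $S=\{x\in[0,1]^n:x_1+\dots+x_m=k+\frac12\}$. Let $X$ be the set of centers of the edges whose free coordinate has index greater than $m$, and let $Y$ be the set of centers of all $(k+1)$-dimensional faces. Define
$$P=\operatorname{conv}(S\cup X),\qquad Q=\operatorname{conv}(S\cup X\cup Y).$$
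For every $Z\subseteq[0,1]^n$ and every face $F$, we have $\operatorname{conv}(Z)\cap F=\operatorname{conv}(Z\cap F)$. In particular, both polytopes are integer-empty.

*Faces.* Let $\dim F=k+1$. If $F$ has a free coordinate of index greater than $m$, it meets $X$. Otherwise $x_1+\dots+x_m$ ranges on $F$ over an interval $[s,s+k+1]$ with $0\le s\le k$, so $F$ meets $S$. Hence $P$ meets all faces of dimension at least $k+1$. Only such faces can meet $Y$, so $P$ and $Q$ meet the same faces.

*Deficiency.* By Lemma 3.1(c), the common deficiency is at most $k$. For the reverse inequality, consider a face $F$ that fixes $p$ of the first $m$ coordinates to $0$ and at most $k+1$ of them to $1$. We show $\delta(F)\ge k-p$ by induction on $\dim F$.

If $P$ misses $F$, then $\delta(F)=\dim F\ge k-p$. Suppose that $P$ meets $F$. If $F$ has a free coordinate of index greater than $m$, then both facets obtained by fixing it have deficiency at least $k-p$, and so does $F$. Otherwise $F$ meets $S$, so it fixes at most $k$ of the first $m$ coordinates to $1$. Let $G$ be obtained by fixing one more of them to $1$. Then $\delta(G)\ge k-p$ and $\delta(\bar G)\ge k-p-1$, and again $\delta(F)\ge k-p$. For the whole cube, this gives deficiency at least $k$.

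*Ranks.* Let $H$ be a face obtained by fixing the last $n-m$ coordinates. Then $P\cap H=S\cap H$, and rounding the defining equation in both directions gives $(P\cap H)'=\emptyset$. By Lemma 2.1, $P'$ misses every such $H$. Freeing the last coordinates one at a time, we obtain $\operatorname{rk}(P)\le1+n-m=n-2k$ from Lemma 2.2. Equality follows from Theorem 3.3 if $n\ge2k+2$, and from $P\ne\emptyset$ if $n=2k+1$.

Finally, $Y\subseteq Q$ and Corollary 2.4 give $\operatorname{rk}(Q)\ge n-k$, and Theorem 3.2 gives equality. □

Taking $k=d-1$, we see that for $n\ge2d-1$ the least rank of an integer-empty polytope meeting all $d$-dimensional faces is exactly $n-2d+2$.

Theorem 3.3 does not cover all polytopes of small deficiency. For example, a polytope that lies in one facet of the cube and meets all edges of that facet has deficiency one, although it misses a face of dimension $n-1$.

### 3.3. The case of deficiency at most one

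**Theorem 3.5.** *If $\operatorname{def}(P)=k\le1$, then $\operatorname{rk}(P)\ge n-2k$.*

**Proof.** If $n\le2k$, there is nothing to prove. If $n=2k+1$, the assertion is that $P\neq\emptyset$, which holds by Lemma 3.1(a). So let $n\ge2k+2$. The case $k=0$ follows from Lemma 3.1(d) and Theorem 3.3.

For $k=1$, we first show by induction on $m$ that *if $F$ has dimension $m\ge4$ and all its facets have deficiency at most one, then $\ell(c(F))\ge m-2$.* Note that $P$ meets all facets of such a face.

Suppose that some $(m-2)$-dimensional face of $F$ has deficiency at least two, say $F\cap\{x_1=x_2=1\}$. Lemma 3.1(b), applied within $F\cap\{x_1=1\}$ and within $F\cap\{x_2=1\}$, shows that
$$F\cap\{x_1=1,\ x_2=0\}\quad\text{and}\quad F\cap\{x_1=0,\ x_2=1\}$$
have deficiency zero. Their centers have level at least $m-2$ by Lemma 3.1(d) and Theorem 3.3. The same then holds for their midpoint $c(F)$.

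Otherwise, all $(m-2)$-dimensional faces of $F$ have deficiency at most one. If $m=4$, they all meet $P$, and Theorem 3.3 applies with $d=2$. If $m\ge5$, the induction hypothesis applies to all facets of $F$, and Corollary 2.4 completes the induction.

This proves the theorem when all facets of the cube have deficiency at most one. In the remaining case, some facet has deficiency zero by Lemma 3.1(b), and its center has level at least $n-1$. □

### 3.4. A rounding game

For general deficiency $k$, we will start at the center of the cube and round one coordinate at a time according to Lemma 2.3. Each such step lowers a positive level. To stay within faces that meet $P$, however, we may have to round in the opposite direction up to $k$ times, and a single reversal could undo many steps. We therefore choose the coordinates so that the current center stays far from the set of points satisfying all recent inequalities. This must be done on several time scales at once.

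The task can be stated without polytopes. The following game starts at $z_0=0\in\mathbb R^n$ and has rounds $t=0,\dots,N-1$, where $N\le n$. In round $t$:

1. The adversary announces a nonzero vector $b_t\in\mathbb R^n$ that vanishes on the support of $z_t$.
2. The player chooses $i$ with $(b_t)_i\ne0$ and proposes the move $v_t=\operatorname{sgn}((b_t)_i)\,e_i$.
3. The adversary either *accepts*, setting $z_{t+1}=z_t+v_t$, or *reverses*, setting $z_{t+1}=z_t-v_t$.

From now on, intervals are sets of integers. For an integer $J\ge2$, put
$$M=(10J)^4,\qquad r_j=M^{jJ-1}\quad(0\le j\le J),\qquad T_j=M^{j(J-1)+J+1}\quad(1\le j\le J).\tag{2}$$

**Lemma 3.6.** *For every $J\ge2$, the player has a strategy with the following property. Let $1\le j\le J$ and $T_j\le t\le N$, and suppose that at most $r_j$ rounds in $[t-2T_j,t)$ are reversed. Then for every $y\in\mathbb R^n$ with $\|y-z_t\|_1\le r_j$, there is a round $\tau\in[t-2T_j,t)$ such that*
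$$b_\tau(y-z_\tau)>0.$$

**Proof.** Put
$$D_j=Mr_j=M^{jJ},\qquad q=1+\frac1{T_J},\qquad \varepsilon=\frac1{MT_J}=M^{-(J^2+2)}.$$
Then $T_j$ divides $T_{j+1}$, and $D_j/T_j=M^{j-J-1}$. We will use that $2\le(1+1/p)^p<2.8$ for $p\ge1$.

*The strategy.* For $1\le j\le J$, the *blocks of scale $j$* are the intervals $[pT_j,(p+1)T_j)$ with $p=0,1,\dots$. There is also one block $[0,\infty)$ of scale $J+1$. The blocks of different scales are nested. Let $s_j(t)$ be the first round of the block of scale $j$ that contains $t$.

Each round $t$ will receive a multiplier $\alpha_t>0$ and will be *charged* to one scale. Let $h_j(t)$ be the number of rounds in $[s_j(t),t)$ that are charged to scale $j$. Define the thresholds
$$\theta_j(t)=q^t\varepsilon^{J+1-j}\Bigl(1+\frac1{D_j}\Bigr)^{h_j(t)}\quad(j\le J),\qquad \theta_{J+1}(t)=q^t.$$
They are known at the beginning of round $t$. Within a block of scale $j$, the threshold $\theta_j$ grows by a factor of at least $q$ per round. The player maintains
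$$\|u_j(t)\|_\infty\le\theta_j(t)\quad(1\le j\le J+1),\qquad\text{where }u_j(t):=\sum_{\tau=s_j(t)}^{t}\alpha_\tau b_\tau.\tag{3}$$

With $\alpha_t=0$, all inequalities in (3) would be strict, because $u_j(t)$ would be either zero or the vector $u_j(t-1)$ from the same block. The player takes the largest $\alpha_t$ for which (3) holds. It is positive and finite. For this value, there are $j$ and $i$ with $|u_j(t)_i|=\theta_j(t)$. Adding $\alpha_tb_t$ has increased the absolute value of this entry, so $(b_t)_i$ is nonzero and has the sign of $u_j(t)_i$. The player chooses this $i$ and charges the round to this $j$. Thus
$$u_j(t)\,v_t=\theta_j(t)\quad\text{if round $t$ is charged to scale $j$.}\tag{4}$$

*Claim 1. In a block of scale $j\le J$, at most $D_j/200$ rounds are charged to smaller scales.*

Let round $t$ be charged to a scale $j'\le J$. The vector $u_{j'}(t)$ equals $u_{J+1}(t)$ or $u_{J+1}(t)-u_{J+1}(s_{j'}(t)-1)$, so its maximum norm is at most $2q^t$. By (4), it follows that $\varepsilon^J2^{h_{j'}(t)/D_{j'}}\le2$. Hence the number of rounds charged to scale $j'$ in one block of that scale is at most
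$$1+D_{j'}\bigl(1+J(J^2+2)\log_2M\bigr)\le\Lambda D_{j'},\qquad\text{where }\Lambda:=2J^3\log_2M.$$
The number in the claim is therefore at most
$$\sum_{j'<j}\frac{T_j}{T_{j'}}\Lambda D_{j'}=\Lambda D_j\sum_{j'<j}M^{j'-j}\le\frac{2\Lambda}{M}D_j=\frac{16\log_2(10J)}{10^4J}D_j\le\frac{D_j}{200},$$
where we used $\log_2(10J)\le3J$.

*Claim 2. If round $t$ is charged to a scale $j'>j$, then $u_j(t)\,v_t>0$ and $h_j(t)>D_j$.*

If $s_{j'}(t)=s_j(t)$, then $u_{j'}(t)-u_j(t)=0$. Otherwise this difference equals $u_{j'}(s_j(t)-1)$, and $s_j(t)-1$ is an earlier round in the same block of scale $j'$. In both cases, its maximum norm is at most $\theta_{j'}(t)/q$. By (3) and (4),
$$\theta_j(t)\ge u_j(t)\,v_t\ge\Bigl(1-\frac1q\Bigr)\theta_{j'}(t)\ge\frac{q^t\varepsilon^{J-j}}{T_J+1}\ge3q^t\varepsilon^{J+1-j}.$$
In particular, $(1+1/D_j)^{h_j(t)}\ge3$, which forces $h_j(t)>D_j$.

*Claim 3. Let $s$ be the first round of a block of scale $j\le J$, let $s<t\le\min\{s+T_j,N\}$, and let $R$ be the number of reversed rounds in $[s,t)$. With $\theta=\theta_j(t-1)$, every $y\in\mathbb R^n$ satisfies*
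$$\sum_{\tau=s}^{t-1}\alpha_\tau b_\tau(y-z_\tau)\ge\theta\left(\frac{\min\{t-s,D_j\}}8-\frac{9D_j}{1600}-2R-\|y-z_t\|_1\right).\tag{5}$$

By summation by parts, the left-hand side equals
$$u_j(t-1)(y-z_t)+\sum_{\tau=s}^{t-1}u_j(\tau)(z_{\tau+1}-z_\tau).$$
Since $\|u_j(\tau)\|_\infty\le\theta$ for all $\tau\in[s,t)$, this is at least
$$-\theta\|y-z_t\|_1-2R\theta+\sum_{\tau=s}^{t-1}u_j(\tau)\,v_\tau.$$
In the last sum, the rounds charged to smaller scales contribute at least $-\theta D_j/200$ by Claim 1. All other terms are positive by (4) and Claim 2.

Let $h$ be the number of rounds in $[s,t)$ charged to scale $j$. If $h<D_j$, then by Claim 2 no round in $[s,t)$ is charged to a larger scale, so $h\ge t-s-D_j/200$. In either case,
$$\min\{h,D_j\}\ge\min\{t-s,D_j\}-D_j/200.$$
Each of the last $\min\{h,D_j\}$ rounds $\tau\in[s,t)$ charged to scale $j$ contributes
$$\theta_j(\tau)\ge\theta\,q^{-T_j}(1+1/D_j)^{-D_j}\ge\theta/8.$$
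Adding these estimates gives (5).

*Conclusion.* Let $j$, $t$ and $y$ be as in the lemma, and let $s\ge T_j$ be the largest multiple of $T_j$ not exceeding $t$. Both $[s-T_j,s)$ and $[s,t)$ lie in $[t-2T_j,t)$. Note also that $3r_j\le D_j/1600$.

If $t-s\ge D_j/10$, apply Claim 3 to $[s,t)$. The bracket in (5) is at least $D_j/80-D_j/160>0$.

Otherwise, apply Claim 3 to $[s-T_j,s)$. Since $\|y-z_s\|_1\le r_j+D_j/10$ and $T_j\ge D_j$, the bracket is at least $D_j/8-D_j/10-D_j/160>0$.

In both cases, some term on the left-hand side of (5) is positive. □

### 3.5. The general case

We now let the polytope act as the adversary. Its rule for reversals corresponds to the Delayer's choice in the game of [15].

**Lemma 3.7.** *Let $k=\operatorname{def}(P)$, and let $J\ge2$ be such that the parameters (2) satisfy $r_J\ge k+1$. Then*
$$\operatorname{rk}(P)\ge n-k-3T_J-4M^{2J+1}k.$$

**Proof.** Put $N=n-k-1$. If $N<T_J$, the right-hand side is negative, so assume $N\ge T_J$. The player follows the strategy of Lemma 3.6 for $N$ rounds. Let $F_t$ be the face with center $\frac12(z_t+e)$, and put $\ell_t=\ell(c(F_t))$. These faces are nested, and $\dim F_t=n-t$.

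In round $t$, the adversary announces the vector that Lemma 2.3 provides for $F_t$. The proposed move leads to a facet $G$ of $F_t$. The adversary accepts if $\delta(G)\le\delta(F_t)$, and otherwise reverses, which leads to $\bar G$. By induction,
$$\delta(F_t)+\#\{\text{reversed rounds in }[0,t)\}\le k\qquad(0\le t\le N).$$
Indeed, this inequality gives $\delta(F_t)<\dim F_t$, so $P$ meets $F_t$, and Lemma 3.1(b) carries the inequality over to $t+1$. Thus at most $k$ rounds are reversed, and $P$ meets $F_N$. Moreover, Lemma 2.3 yields two facts:

(A) If round $t-1$ is accepted and $\ell_t\ge1$, then $\ell_{t-1}\ge\ell_t+1$.

(B) If $x\in F_\tau$ and $y=2x-e$ satisfies $b_\tau(y-z_\tau)>0$, then $\ell_\tau\ge\ell(x)$.

*The cost of the reversals.* Let $T_J<t\le N$, and suppose that round $t-1$ is reversed. Let $j\ge1$ be least such that $[t-2T_j,t)$ contains at most $r_j$ reversed rounds. Such a $j\le J$ exists because $r_J>k$. Put $I_t=[t-2T_j,t)$. Lemma 3.6 with $y=z_t$, together with (B), gives
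$$\ell_\tau\ge\ell_t\quad\text{for some round }\tau\in I_t.\tag{6}$$

The interval $I_t$ contains more than $r_{j-1}$ reversed rounds. For $j>1$, this follows from the minimality of $j$. For $j=1$, it holds because $r_0<1$ and round $t-1$ is reversed. Since $T_j/r_{j-1}=M^{2J+2-j}$, we obtain
$$|I_t|\le2M^{2J+1}\cdot\#\{\text{reversed rounds in }I_t\}.$$
Let $B$ be the union of all these intervals. We use the standard covering argument: in an inclusion-minimal subfamily with union $B$, no integer belongs to more than two intervals. Consequently,
$$|B|\le4M^{2J+1}k.\tag{7}$$

*Counting levels.* Let $\nu(t)=|[T_J,t)\setminus B|$, which is zero for $t\le T_J$. We claim that, for $0\le t\le N$,
$$\ell_t\ge1\quad\Longrightarrow\quad\operatorname{rk}(P)\ge\ell_t+\nu(t).\tag{8}$$
This is clear for $t\le T_J$. For larger $t$, we use induction. If round $t-1$ is accepted, then (8) follows from (A) and $\nu(t)\le\nu(t-1)+1$. If it is reversed, take $\tau$ as in (6). Then $[\tau,t)\subseteq B$, so $\nu(\tau)=\nu(t)$, and (8) follows from the induction hypothesis for $\tau$.

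Finally, choose $x\in P\cap F_N$ and put $y=2x-e$. Then $\|y-z_N\|_1\le\dim F_N=k+1\le r_J$. Lemma 3.6 with $j=J$ and $t=N$, together with (B), gives a round $\tau\ge N-2T_J$ with $\ell_\tau\ge\ell(x)\ge1$. By (7) and (8),
$$\operatorname{rk}(P)\ge1+\tau-T_J-|B|\ge n-k-3T_J-4M^{2J+1}k.\qquad\square$$

Put $g(0)=0$ and $g(1)=2$. For $k\ge2$, let $J=J(k)$ be the least integer $J\ge2$ with $(10J)^{4(J^2-1)}>k$, and put
$$g(k)=4\,(10J)^{12J}\,k.$$
The function $g$ is nondecreasing. We have made no attempt to optimize its constants. We can now state the main theorem.

**Theorem 3.8.** *Let $P\subseteq[0,1]^n$ be a rational polytope with $P_I=\emptyset$ and deficiency $k$. Then*
$$k\le n-\operatorname{rk}(P)\le g(k),$$
*and $g(k)=k\exp\bigl(O(\sqrt{\log k\,\log\log k})\bigr)$ as $k\to\infty$. For every $k\ge0$ and $n\ge2k+1$, both $k$ and $2k$ occur as values of $n-\operatorname{rk}(P)$ among such polytopes.*

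**Proof.** The first inequality is Theorem 3.2, and the last assertion follows from Theorem 3.4. For $k\le1$, the second inequality is Theorem 3.5.

Let $k\ge2$ and $J=J(k)$, so that $r_J\ge k+1$. We also have
$$(10(J-1))^{4J(J-2)}\le k.\tag{9}$$
This is trivial for $J=2$ and follows from the minimality of $J$ otherwise. Therefore,
$$\frac{T_J}{k}\le\frac{(10J)^{4(J^2+1)}}{(10(J-1))^{4J(J-2)}}=M^{2J+1}\Bigl(1+\frac1{J-1}\Bigr)^{4J(J-2)}\le M^{2J+1}\,3^{4J}\le M^{3J}.$$
Lemma 3.7 now gives
$$n-\operatorname{rk}(P)\le\bigl(1+3M^{3J}+4M^{2J+1}\bigr)k\le4M^{3J}k=g(k).$$

By (9), $J^2\log J=O(\log k)$, and hence $\log J=O(\log\log k)$. Multiplying these estimates gives $J\log J=O(\sqrt{\log k\,\log\log k})$, which is the stated growth of $g$. □

By Lemma 3.1(d), the theorem contains the equivalence from [14] between rank $n$ and meeting all edges. At the next step, it shows that rank $n-1$ forces deficiency one, and that deficiency one forces rank $n-1$ or $n-2$. It also has the following general consequences.

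**Corollary 3.9.** *For rational integer-empty polytopes in the 0/1-cube, the following hold.*

(a) *A sequence $P_n\subseteq[0,1]^n$ has rank $n-O(1)$ if and only if its deficiency is bounded.*

(b) *For fixed $0<\gamma\le1$, such a sequence satisfies $n-\operatorname{rk}(P_n)=n^{\gamma+o(1)}$ if and only if $\operatorname{def}(P_n)=n^{\gamma+o(1)}$.*

(c) *If $P,Q\subseteq[0,1]^n$, $\operatorname{rk}(P)\ge n-k$, and $Q$ meets every face that $P$ meets, then $\operatorname{rk}(Q)\ge n-g(k)$.*

**Proof.** Parts (a) and (b) are immediate from Theorem 3.8. For (c), induction in (1), together with Lemma 3.1(a), gives $\operatorname{def}(Q)\le\operatorname{def}(P)$. Since $\operatorname{def}(P)\le k$ and $g$ is nondecreasing, the claim follows. □

It remains open whether $n-\operatorname{rk}(P)=O(\operatorname{def}(P))$. By Theorem 3.4, the strongest possible bound of this kind would be $n-\operatorname{rk}(P)\le2\operatorname{def}(P)$.
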